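\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Sharp Asymptotic Bounds for the Moments of Generalized Random Vandermonde Matrices with Uniform Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Moments of Generalized Random Vandermonde Matrices}
\institute{}
\maketitle

\begin{abstract}
This paper determines how large the moments of a generalized random Vandermonde matrix can be. The matrix has entries $N^{-1/2}e^{2\pi\ii a\theta_\ell}$, where $a$ runs over a set of $N$ integers and $\theta_1,\ldots,\theta_L$ are independent uniform phases. Tucci and Whiting expanded its moments over set partitions and bounded each coefficient by $1$. We prove that, for each fixed partition, the maximum of the coefficient over all sets of exponents converges as $N\to\infty$ to the coefficient of the classical matrix, whose exponents are consecutive. Thus, when $L/N\to\beta\in(0,\infty)$, the classical matrix asymptotically maximizes every moment of the averaged eigenvalue distribution. For a moment of order at least four, the maximum is approached only by sets that differ from an arithmetic progression in $o(N)$ elements. The main step is an integer version of the Rogers--Brascamp--Lieb--Luttinger inequality, valid up to a lower order error for every unimodular system of linear forms. Its proof combines additive combinatorics with the logarithmic Brunn--Minkowski inequality, which we quote from a 2026 preprint of OpenAI. Finally, for crossing partitions we construct increasing sequences of exponents whose coefficients converge to any given value between zero and the maximum, and one sequence whose coefficients do not converge.
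\end{abstract}

\section{Introduction}\label{sec:intro}

The moments of a large structured random matrix are often given by volumes of polytopes. For Wigner matrices \cite{Wigner} only non--crossing pairings contribute in the limit. For Toeplitz and Hankel matrices \cite{BDJ} crossing pairings contribute as well, each weighted by the volume of a section of a cube. The spectrum then reflects the additive structure of the set that indexes the entries, and one can ask which index set makes this effect strongest. We answer this question for random Vandermonde matrices.

Let $A$ be a set of $N$ integers and let $\theta_1,\ldots,\theta_L$ be independent and uniformly distributed on $[0,1]$. The {\em generalized random Vandermonde matrix} with exponents $A$ is the $N\times L$ matrix
\begin{equation}\label{eq:V}
{\bf V}_A(a,\ell):=\frac{1}{\sqrt N}\,e^{2\pi\ii a\theta_\ell},\qquad a\in A,\quad 1\le\ell\le L.
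\end{equation}
The classical matrix is obtained when $A$ consists of consecutive integers. These matrices describe the random sampling of a signal with spectrum $A$, and the response of a linear array with sensors at the points of $A$. See \cite{NCV,RD} for such applications of the classical case.

Ryan and Debbah \cite{RD} computed the limit moments of the classical matrix as $L/N\to\beta\in(0,\infty)$. They are
$$
m_r^{(\beta)}=\sum_{\rho\in\mathcal P(r)}\beta^{|\rho|-1}\kappa_\rho ,
$$
where $\rho$ runs over the partitions of $\{1,\ldots,r\}$ and $\kappa_\rho$ is the volume of a polytope. The coefficient $\kappa_\rho$ equals $1$ for non--crossing partitions and is smaller for the others. The limit eigenvalue distribution $\mu_\beta$ was constructed in \cite{TW1}, and the $*$--moments were studied in \cite{BD}. Tucci and Whiting \cite[Section 7]{TW2} introduced the matrices (\ref{eq:V}), with $L=N$ and with $A$ the first $N$ terms of an increasing sequence $\{k_p\}$. They obtained the same expansion with coefficients $K_\rho(A)$ that depend on the exponents. They proved that $0\le K_\rho(A)\le1$, so that the limit moments are at most the Bell numbers, and they showed that the crossing coefficients tend to zero for $k_p=2^p$.

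Here we find exactly how far their upper bound can be improved. We prove in Theorem \ref{thm:max} that for every fixed partition $\rho$ and every fixed $r$,
\begin{equation}\label{eq:intro}
\lim_{N\to\infty}\,\max_{|A|=N}K_\rho(A)=\kappa_\rho
\quad\text{and}\quad
\lim_{N\to\infty}\,\max_{|A|=N}\E\big[\mathrm{tr}_L\big(({\bf V}_A^*{\bf V}_A)^r\big)\big]=m_r^{(\beta)},
\end{equation}
where $L/N\to\beta\in(0,\infty)$ in the second limit. There is no restriction on the size or the arithmetic nature of the exponents. Moreover, if a single moment of order $r\ge4$ converges to its maximum, then $A$ is an arithmetic progression up to $o(N)$ elements (Theorem \ref{thm:rigid}).

The coefficient $K_\rho(A)$ counts the flows on a directed graph that take all their values in $A$. So (\ref{eq:intro}) says that intervals asymptotically maximize the number of solutions of a certain system of linear equations. We prove this for every fixed unimodular system, with a different set allowed for each variable (Theorem \ref{thm:discrete}). For one equation with coefficients $\pm1$, which covers the partitions with two blocks, the result is classical and holds without an error term. It is due to Hardy and Littlewood, Gabriel and Lev \cite{HLP,Gabriel,Lev}. Their inequalities can be iterated when the graph is built by series and parallel compositions, but we know of no way to apply them to a graph such as the complete graph on five vertices. Intervals are also known to maximize the number of arithmetic progressions of a given length \cite{GS,BGSZ}. Single equations with general coefficients are treated in \cite{Aaronson}, and rearrangement inequalities in $(\Z/2\Z)^n$ in \cite{HRY}. We have not found the inequality for general unimodular systems, or for general flows, in the literature.

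On the real line the corresponding statement is the inequality of Rogers \cite{Rogers} and of Brascamp, Lieb and Luttinger \cite{BLL}. Its proof slides intervals continuously and does not transfer to the integers. There is also a new obstacle, since a set of integers can be unevenly distributed among the residue classes of some modulus $q$. Our proof first reduces to dense subsets of an interval, using a decomposition of Green and Sisask \cite{GS}. We then model a dense set by a function on $\R\times\Z/q\Z$, in the spirit of \cite{EGM}, and rearrange in the real variable. This leaves a sum of volumes of polytopes, one for each solution modulo $q$. We bound these volumes by a polynomial which is affine in each width and whose sum over the solutions can be computed exactly. The polynomial comes from the logarithmic Brunn--Minkowski inequality, which was conjectured in \cite{BLYZ} and proved in the recent preprint \cite{OpenAI}. We use that result once, in Lemma \ref{lem:multi}, and our upper bounds depend on it.

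Lastly, we show that nothing more can be said about an individual crossing coefficient. Every number in $[0,\kappa_\rho]$ is its limit along some increasing sequence of exponents. There is also one sequence for which the whole interval consists of limit points (Theorem \ref{thm:examples}). In particular, the limit moments that are used in \cite{TW2} for an arbitrary increasing sequence exist in general only along subsequences.

The paper is organized as follows. Section \ref{sec:prelim} fixes the notation and states the results that we quote. In Section \ref{sec:volume}, we derive the bound for the volumes. In Section \ref{sec:discrete}, we prove the rearrangement inequality on the integers. In Section \ref{sec:max}, we apply it to the moments and identify the maximizers. The last Section contains the examples and some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Moments and Expansion Coefficients}

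We write $\mathrm{tr}_L$ for the normalized trace and put
$$
m_r(A,L):=\E\big[\mathrm{tr}_L\big(({\bf V}_A^*{\bf V}_A)^r\big)\big].
$$
This is the $r$--th moment of the averaged eigenvalue distribution of ${\bf V}_A^*{\bf V}_A$. For a partition $\rho\in\mathcal P(r)$ with $|\rho|$ blocks, let
$$
H_\rho:=\Big\{a\in\R^r\,:\,\sum_{i\in J}(a_i-a_{i+1})=0\ \text{ for every block }J\in\rho\Big\},
$$
where indices are taken modulo $r$. Let $\Gamma_\rho$ be the directed graph whose vertices are the blocks and whose $i$--th edge goes from the block of $i-1$ to the block of $i$. Then $H_\rho$ is the space of flows on $\Gamma_\rho$. The edges form a closed walk through all the vertices. Hence $H_\rho$ contains $(1,\ldots,1)$ and has dimension $d=r+1-|\rho|$. The {\em expansion coefficient} of a set $A$ of $N$ integers is
$$
K_\rho(A):=\frac{|H_\rho\cap A^r|}{N^{d}}.
$$
It is unchanged when $A$ is translated or dilated. Expanding the trace gives
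$$
m_r(A,L)=\frac1{LN^r}\sum_{a\in A^r}\ \sum_{\ell_1,\ldots,\ell_r}\E\prod_{i=1}^re^{2\pi\ii(a_i-a_{i+1})\theta_{\ell_i}} .
$$
If $\rho$ records which of the $\ell_i$ coincide, the expectation is $1$ for $a\in H_\rho$ and $0$ otherwise. Therefore, as in \cite{TW2},
\begin{equation}\label{eq:moments}
m_r(A,L)=\sum_{\rho\in\mathcal P(r)}\frac{L(L-1)\cdots(L-|\rho|+1)}{L\,N^{|\rho|-1}}\,K_\rho(A).
\end{equation}
The classical coefficients are $\kappa_\rho:=\lim_NK_\rho(\{1,\ldots,N\})$. The measure $\mu_\beta$ has moments $m_r^{(\beta)}$ and is determined by them \cite{TW1}.

\subsection{Unimodular Systems}

A {\em unimodular system} of rank $d\ge1$ is a list $\psi_1,\ldots,\psi_r$ of non--zero linear forms on $\R^d$ with integer coefficients, which span the dual space, and such that any $d$ linearly independent forms in the list have determinant $\pm1$. The index set $B$ of $d$ independent forms is called a {\em basis}. Every independent set of forms extends to a basis. The index set of a minimal dependent set of forms is called a {\em circuit}. We use the following standard facts (see \cite[Chapter 19]{Schrijver} and \cite[Chapter 4]{Oxley}).
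\begin{enumerate}
\item[(U1)] For a basis $B$, the map $x\mapsto(\psi_i(x))_{i\in B}$ preserves volume and is a bijection of $\Z^d$ and of $(\Z/q\Z)^d$ for each $q$. Every form is a combination of the $\psi_i$, $i\in B$, with coefficients in $\{0,\pm1\}$.
\item[(U2)] If the $a_i,b_i$ are integers and the polytope $\{x: a_i\le\psi_i(x)\le b_i\text{ for all }i\}$ is not empty, then it contains a point of $\Z^d$ (Hoffman--Kruskal).
\item[(U3)] Call the system {\em connected} if it cannot be split into two non--empty parts whose spans meet only in $0$. In a connected system any two distinct indices lie in a common circuit.
\end{enumerate}
The system is {\em simple} if no two of its forms are proportional. In a simple system every circuit has at least three elements.

For finitely supported functions $f_i$ on $\Z$ and for $t\in[0,\infty)^r$, define
\begin{eqnarray*}
\Lambda(f_1,\ldots,f_r)&:=&\sum_{x\in\Z^d}\ \prod_{i=1}^rf_i(\psi_i(x)),\\
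F(t)&:=&\vol\,P(t),\qquad P(t):=\{x\in\R^d:|\psi_i(x)|\le t_i/2\text{ for all }i\}.
\end{eqnarray*}
We write $\Lambda(A_1,\ldots,A_r)$ when the $f_i$ are the indicator functions of sets $A_i$. Suppose that all these sets have at most $N$ elements. By (U1), $\Lambda(A_1,\ldots,A_r)\le N^d$, and at most $N^{d-1}$ of the points counted have a prescribed value of a given form. In the same way $F\le N^d$ on $[0,N]^r$, and there $F$ is Lipschitz in each variable with constant $N^{d-1}$. Also, $F$ is non--decreasing in each variable and homogeneous of degree $d$. If $I_i$ consists of $n_i\le N$ integers closest to $0$, then comparing lattice points with unit cubes gives
\begin{equation}\label{eq:intervals}
\Lambda(I_1,\ldots,I_r)=F(n_1,\ldots,n_r)+O(N^{d-1}).
\end{equation}

The incidence matrix of a directed graph is totally unimodular. So, after we identify the lattice $H_\rho\cap\Z^r$ with $\Z^d$, the $r$ coordinate functions on $H_\rho$ form a unimodular system. None of them is zero, because $(1,\ldots,1)\in H_\rho$. For this system,
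\begin{equation}\label{eq:dictionary}
K_\rho(A)=N^{-d}\Lambda(A,\ldots,A)\quad\text{and}\quad\kappa_\rho=F(1,\ldots,1)>0 .
\end{equation}
In particular $0\le K_\rho(A)\le1$. For sets $A,A'$ with at most $N$ elements each, we also have
\begin{equation}\label{eq:lip}
\big|\,|H_\rho\cap A^r|-|H_\rho\cap (A')^r|\,\big|\le r\,|A\triangle A'|\,N^{d-1}.
\end{equation}

\subsection{Rearrangement and Brunn--Minkowski Theory}

The first Theorem is a special case of the results in \cite{Rogers,BLL}.

\begin{theorem}\label{thm:bll}
If $X_1,\ldots,X_r\subset\R$ are measurable sets with finite measures $t_1,\ldots,t_r$, then
$$
\vol\{x\in\R^d:\psi_i(x)\in X_i\text{ for all }i\}\le F(t_1,\ldots,t_r).
$$
\end{theorem}

The second is the logarithmic Brunn--Minkowski inequality \cite[Theorem 1.1]{OpenAI}. The repository of that preprint also contains a Lean formalization of the statement. We write $h_C(u):=\max_{x\in C}\langle x,u\rangle$.

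\begin{theorem}\label{thm:logbm}
Let $C,C'\subset\R^d$ be origin--symmetric convex bodies and let $0\le\lambda\le1$. Then
$$
\vol\big\{x:\langle x,u\rangle\le h_C(u)^{1-\lambda}h_{C'}(u)^{\lambda}\text{ for all }u\big\}\ge\vol(C)^{1-\lambda}\vol(C')^{\lambda}.
$$
\end{theorem}

\subsection{Additive Combinatorics}

The {\em additive energy} of two finite sets of integers is
$$
E(X,Y):=\|1_X*1_Y\|_2^2=\sum_{z\in\Z}|X\cap(Y+z)|^2,\qquad E(X):=E(X,X).
$$
It is monotone in each set and is unchanged when a set is replaced by its negative. Its square root is subadditive under unions in each argument. We use Ruzsa's triangle inequality $|X-Y||Z|\le|X-Z||Z-Y|$, and the fact that $|X-X|\le\sigma|X|$ implies $|X+X|\le\sigma^2|X|$ (see \cite{TV}). The next result is the weak form of \cite[Proposition 3.2]{GS} recorded in \cite[Theorem 2.2]{Aaronson}.

\begin{theorem}\label{thm:gs}
For every $\eta\in(0,1/2)$ there is a constant $C$ such that every finite set $U\subset\Z$ has a partition $U=U_0\cup U_1\cup\cdots\cup U_m$ with $E(U_0,U)\le\eta|U|^3$, and with $|U_j|\ge|U|/C$ and $|U_j-U_j|\le C|U_j|$ for $1\le j\le m$.
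\end{theorem}

A map $\chi$ is a {\em Freiman homomorphism} of order $s$ if $w_1+\cdots+w_s=w_1'+\cdots+w_s'$ implies $\chi(w_1)+\cdots+\chi(w_s)=\chi(w_1')+\cdots+\chi(w_s')$. It is then one of every smaller order. We need Freiman's theorem in the following form.

\begin{theorem}\label{thm:freiman}
For every $\sigma$ and $s$ there is a constant $C$ such that every sufficiently large finite set $W\subset\Z$ with $|W+W|\le\sigma|W|$ admits an injective Freiman homomorphism of order $s$ into $\{0,1,\ldots,M\}$, where $M\le C|W|$.
\end{theorem}

Indeed, by \cite[Theorem 1.2]{Bilu} the set $W$ lies in a generalized arithmetic progression with at most $C|W|$ points which is Freiman isomorphic of order $s$ to a box $\prod_j\{0,\ldots,M_j-1\}$. The linear map $x\mapsto\sum_jx_jM_1\cdots M_{j-1}$ sends this box bijectively onto an interval.

The last result is used only to identify the maximizers. Part (a) is Pollard's inequality \cite{Pollard}, and part (b) is a special case of \cite[Corollary 5.1]{SX}.

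\begin{theorem}\label{thm:pollard}
Let $A$ be a set of $N\ge3$ integers, let $1\le t\le N$ be an integer, and put $S(t):=\sum_x\min(1_A*1_A(x),t)$.
\begin{enumerate}
\item[(a)] We have $S(t)\ge t(2N-t)$.
\item[(b)] If $0<\delta\le1/10$, $t\le2^{-12}N$ and $S(t)\le(2+\delta)Nt$, then there is an arithmetic progression with at most $(1+\delta)N+10\sqrt{tN}$ terms that contains at least $N-2\sqrt{tN}$ elements of $A$.
\end{enumerate}
\end{theorem}

\section{A Multilinear Bound for the Volume}\label{sec:volume}

In this Section we fix a unimodular system and bound $F$ from above by a polynomial whose monomials are indexed by the bases. We begin with a crude bound in the other direction.

\begin{lemma}\label{lem:lower}
For every $t\in(0,\infty)^r$ we have $F(t)\ge d^{-d}\min_B\prod_{i\in B}t_i$.
\end{lemma}

\begin{proof}
Let $B$ be a basis that attains the minimum. Let $j\notin B$ and write $\psi_j=\sum_{i\in B}a_i\psi_i$ with $a_i\in\{0,\pm1\}$. If $a_i\ne0$, then exchanging $i$ for $j$ gives another basis, so $t_i\le t_j$. Hence $P(t)$ contains the parallelepiped defined by $|\psi_i(x)|\le t_i/(2d)$ for $i\in B$. Its volume is $d^{-d}\prod_{i\in B}t_i$.
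\qed\end{proof}

\begin{lemma}\label{lem:multi}
For every $n\in(0,\infty)^r$ there are numbers $c_B\ge0$, indexed by the bases, such that $\sum_Bc_B=1$ and
\begin{equation}\label{eq:multi}
F(t)\le F(n)\sum_Bc_B\prod_{i\in B}\frac{t_i}{n_i}\qquad\text{for all }t\in[0,\infty)^r.
\end{equation}
\end{lemma}

\begin{proof}
If some $t_i$ is zero then $F(t)=0$, so we consider only positive vectors. Apply Theorem \ref{thm:logbm} to $C=P(t)$ and $C'=P(t')$. Their support functions at $\pm\psi_i$ are at most $t_i/2$ and $t_i'/2$. So the set on the left side of that Theorem lies in the polytope with widths $t_i^{1-\lambda}(t_i')^{\lambda}$. This shows that $s\mapsto\log F(e^{s_1},\ldots,e^{s_r})$ is a finite concave function on $\R^r$. Let $w$ be a supergradient at the point $(\log n_i)_i$, so that
\begin{equation}\label{eq:tangent}
F(t)\le F(n)\prod_{i=1}^r(t_i/n_i)^{w_i}.
\end{equation}

We claim that $w$ is in the convex hull of the indicator vectors $1_B$ of the bases. If not, there is $v\in\R^r$ with $\langle w,v\rangle<\gamma:=\min_B\langle1_B,v\rangle$. Take $t_i=n_ie^{\tau v_i}$ with $\tau>0$. By Lemma \ref{lem:lower} and (\ref{eq:tangent}),
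$$
d^{-d}\Big(\min_B\prod_{i\in B}n_i\Big)e^{\tau\gamma}\le F(t)\le F(n)\,e^{\tau\langle w,v\rangle},
$$
which is false for large $\tau$. Thus $w=\sum_Bc_B1_B$ for some probability vector $(c_B)$. The product in (\ref{eq:tangent}) is then the weighted geometric mean of the numbers $\prod_{i\in B}t_i/n_i$, and it is at most their weighted arithmetic mean.
\qed\end{proof}

\begin{remark}
The link between Theorem \ref{thm:logbm} and sections of boxes is due to Saroglou \cite{Saroglou}. The claim about $w$ is a form of the subspace concentration property of cone volumes \cite{HSW}. For a single equation and $n=(1,\ldots,1)$, inequality (\ref{eq:multi}) appears in the proof of \cite[Lemma 4.7]{Aaronson}.
\end{remark}

\begin{lemma}\label{lem:functions}
Let $n$ and $c_B$ be as in Lemma \ref{lem:multi}. For all integrable functions $u_i:\R\to[0,1]$,
$$
\int_{\R^d}\prod_{i=1}^ru_i(\psi_i(y))\,dy\le F(n)\sum_Bc_B\prod_{i\in B}\frac1{n_i}\int_\R u_i .
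$$
\end{lemma}

\begin{proof}
Write $u_i=\int_0^11_{\{u_i>s_i\}}\,ds_i$ and let $t_i(s_i)$ be the measure of $\{u_i>s_i\}$. By Theorem \ref{thm:bll}, the left side is at most the integral of $F(t_1(s_1),\ldots,t_r(s_r))$ over $s\in(0,1)^r$. Now apply (\ref{eq:multi}) and use $\int_0^1t_i(s_i)\,ds_i=\int_\R u_i$.
\qed\end{proof}

\section{Rearrangement Inequality on the Integers}\label{sec:discrete}

This Section is devoted to the following Theorem. By (\ref{eq:intervals}), its main term is attained by intervals centered at the origin.

\begin{theorem}\label{thm:discrete}
Let $\psi_1,\ldots,\psi_r$ be a unimodular system of rank $d$ and let $\epsilon>0$. For all sufficiently large $N$ and all sets $A_1,\ldots,A_r\subset\Z$ with at most $N$ elements each,
\begin{equation}\label{eq:discrete}
\Lambda(A_1,\ldots,A_r)\le F(|A_1|,\ldots,|A_r|)+\epsilon N^d .
\end{equation}
\end{theorem}

We first make two reductions. If $\psi_i$ and $\psi_j$ are proportional, then $\psi_j=\pm\psi_i$ by (U1). We may delete $\psi_j$ and replace $A_i$ by $A_i\cap(\pm A_j)$. This does not change $\Lambda$ and does not increase the value of $F$. Next, suppose that the system is not connected. In the coordinates given by a basis it splits into two unimodular systems in disjoint sets of variables, of ranks $d_1$ and $d_2$. Both $\Lambda$ and $F$ are then products of two factors, bounded by $N^{d_1}$ and $N^{d_2}$, so it is enough to treat each part. A simple system of rank one has a single form, and then (\ref{eq:discrete}) is trivial.

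In the next two subsections we therefore assume that the system is simple and connected and that $d\ge2$.

\subsection{Dense Sets}

In this subsection implied constants depend only on the system, and $M$ is a positive integer. We write $\hat f(\xi):=\sum_xf(x)e^{-2\pi\ii x\xi}$, and $\|\xi\|$ for the distance from $\xi$ to $\Z$. We first show that $\Lambda$ is controlled by the Fourier transform.

\begin{lemma}\label{lem:two}
For every $i$ there are $z,z'\in\Z^d$ such that $\psi_i(z)=\psi_i(z')=1$ and $\psi_j(z)\psi_j(z')=0$ for all $j\ne i$.
\end{lemma}

\begin{proof}
By (U3), $\psi_i$ is a linear combination of the other forms. By linear programming duality,
$$
\max\big\{\psi_i(x):|\psi_j(x)|\le1\text{ for }j\neq i\big\}=\min\Big\{\sum_{j\ne i}|a_j|:\psi_i=\sum_{j\ne i}a_j\psi_j\Big\}.
$$
The minimum is attained by a representation that uses linearly independent forms. By (U1) its non--zero coefficients are $\pm1$, and there are at least two of them because the system is simple. So the maximum is at least $2$. By (U2) there is then $x\in\Z^d$ with $\psi_i(x)=2$ and $\psi_j(x)\in\{0,\pm1\}$ for $j\ne i$.

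The polytope defined by $\lfloor\psi_j(x)/2\rfloor\le\psi_j(z)\le\lceil\psi_j(x)/2\rceil$ for all $j$ contains $x/2$. By (U2) it contains an integer point $z$. The points $z$ and $z':=x-z$ have the required properties.
\qed\end{proof}

\begin{lemma}\label{lem:fourier}
If $f_1,\ldots,f_r:\Z\to[-1,1]$ are supported in $[-2M,2M]$, then for every $i$
$$
|\Lambda(f_1,\ldots,f_r)|=O\big(M^{d-1}\|\hat f_i\|_\infty\big).
$$
\end{lemma}

\begin{proof}
Take $z,z'$ from Lemma \ref{lem:two}. In the definition of $\Lambda$, replace $x$ by $x+sz+tz'$ and average over $1\le s,t\le M$. Each factor other than the $i$--th one is independent of $s$ or independent of $t$. Hence
$$
\Lambda(f_1,\ldots,f_r)=\frac1{M^2}\sum_{x\in\Z^d}\ \sum_{s,t=1}^Mf_i(\psi_i(x)+s+t)\,a_x(s)\,b_x(t)
$$
with $|a_x|,|b_x|\le1$. Only $O(M^d)$ points $x$ contribute. By Parseval's identity and the Cauchy--Schwarz inequality, each inner sum is at most $M\|\hat f_i\|_\infty$ in absolute value.
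\qed\end{proof}

The next Lemma is a standard weak regularity statement.

\begin{lemma}\label{lem:regular}
Let $0<\eta<1$, let $T$ be a positive integer, and let $M$ be large enough in terms of $r,\eta,T$. For all sets of integers $A_1,\ldots,A_r\subset[-M,M]$ there is a positive integer $q\le M/T$ such that the functions
$$
f_i(x):=\frac1T\sum_{j=0}^{T-1}1_{A_i}(x-jq)
$$
satisfy $\|\hat f_i-\hat1_{A_i}\|_\infty\le\eta M$ for all $i$.
\end{lemma}

\begin{proof}
Let $\Omega\subset\R/\Z$ be the set where $\max_i|\hat1_{A_i}|\ge\eta M/2$, and let $\Xi$ be a maximal $1/M$--separated subset of $\Omega$. We have $|A_i|\le3M$, so the derivative of $\hat1_{A_i}$ is bounded by $20M^2$. Therefore $\sum_i|\hat1_{A_i}|^2\ge\eta^2M^2/16$ within distance $\eta/(80M)$ of each point of $\Xi$. These neighborhoods are disjoint, and the integral of $\sum_i|\hat1_{A_i}|^2$ is at most $3rM$. Hence $|\Xi|\le R:=\lceil1920\,r\eta^{-3}\rceil$.

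Put $Q:=\lceil40T/\eta\rceil$ and assume that $M\ge Q^{R+1}$. By Dirichlet's theorem there is $1\le q\le Q^R$ with $\|q\xi\|\le1/Q$ for all $\xi\in\Xi$. Then $q\le M/T$. Every point of $\Omega$ is within $1/M$ of $\Xi$, so $\|q\xi\|\le2/Q\le\eta/(20T)$ for all $\xi\in\Omega$. Now
$$
\hat f_i(\xi)-\hat1_{A_i}(\xi)=\hat1_{A_i}(\xi)\Big(\frac1T\sum_{j=0}^{T-1}e^{-2\pi\ii jq\xi}-1\Big).
$$
On $\Omega$ the two factors are bounded by $3M$ and $\eta/3$. Outside $\Omega$ they are bounded by $\eta M/2$ and $2$.
\qed\end{proof}

We can now prove the inequality for dense sets.

\begin{lemma}\label{lem:dense}
As $M\to\infty$, uniformly over all sets of integers $A_1,\ldots,A_r\subset[-M,M]$,
$$
\Lambda(A_1,\ldots,A_r)\le F(|A_1|,\ldots,|A_r|)+o(M^d).
$$
\end{lemma}

\begin{proof}
We may assume that $n_i:=|A_i|>0$ for all $i$. Fix $\eta$ and $T$, and take $q$ and $f_i$ from Lemma \ref{lem:regular}. The $f_i$ take values in $[0,1]$ and are supported in $[-2M,2M]$. Replacing the sets by these functions one at a time, Lemma \ref{lem:fourier} gives
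\begin{equation}\label{eq:smooth}
\Lambda(A_1,\ldots,A_r)=\Lambda(f_1,\ldots,f_r)+O(\eta M^d).
\end{equation}
From the definition of $f_i$ we have $|f_i(x+q)-f_i(x)|\le1/T$. Moreover, the sum of $f_i$ over the residue class $b+q\Z$ is
$$
\phi_i(b):=|A_i\cap(b+q\Z)| .
$$

Write each $x\in\Z^d$ as $g+qy$, with $g\in\{0,\ldots,q-1\}^d$ and $y\in\Z^d$. Define functions on the real line by
$$
u_{i,g}(s):=f_i\big(\psi_i(g)+q\lfloor s\rfloor\big),\qquad\text{so that}\quad\int_\R u_{i,g}=\phi_i(\psi_i(g)).
$$
For $v\in[0,1)^d$ we have $\lfloor\psi_i(y+v)\rfloor=\psi_i(y)+O(1)$. It follows that
$$
\prod_{i=1}^ru_{i,g}(\psi_i(y+v))=\prod_{i=1}^rf_i(\psi_i(x))+O(1/T).
$$
Since $q\le M$, both products vanish unless $\|x\|_\infty=O(M)$. Integrating over $v$ and summing over $x$, we obtain
\begin{equation}\label{eq:fibers}
\Lambda(f_1,\ldots,f_r)=\sum_g\int_{\R^d}\prod_{i=1}^ru_{i,g}(\psi_i(y))\,dy+O(M^d/T).
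\end{equation}

Apply Lemma \ref{lem:functions} to each integral, with the same vector $n=(n_1,\ldots,n_r)$ for every $g$. The sum in (\ref{eq:fibers}) is at most
$$
F(n)\sum_Bc_B\sum_g\prod_{i\in B}\frac{\phi_i(\psi_i(g))}{n_i}.
$$
By (U1), for each basis $B$ the vector $(\psi_i(g))_{i\in B}$ runs exactly once through $(\Z/q\Z)^d$. Since $\sum_{b\bmod q}\phi_i(b)=n_i$, each sum over $g$ equals $1$, and the whole expression equals $F(n)$. The errors in (\ref{eq:smooth}) and (\ref{eq:fibers}) are arbitrarily small multiples of $M^d$ when $\eta$ and $1/T$ are small.
\qed\end{proof}

\subsection{General Sets}

The following Lemma lets us discard unstructured parts of the sets, as well as solutions that mix unrelated parts. It does not use connectedness.

\begin{lemma}\label{lem:energy}
Suppose that two distinct indices $i,j$ lie in a common circuit of a simple unimodular system of rank $d$. If all the sets $A_1,\ldots,A_r$ have at most $N$ elements, then
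$$
\Lambda(A_1,\ldots,A_r)\le N^{d-3/2}E(A_i,A_j)^{1/2}.
$$
\end{lemma}

\begin{proof}
The circuit contains a third index $h$. Remove $h$ from it, extend the rest to a basis $B$, and use the forms of $B$ as coordinates. By (U1), $\psi_h$ is $\pm\psi_i\pm\psi_j$ plus a combination of the other $d-2$ coordinates. There are at most $N^{d-2}$ choices for those coordinates. For each choice, we must count the pairs $(a,a')\in A_i\times A_j$ for which $\pm a\pm a'$ lies in a fixed translate of $A_h$. By the Cauchy--Schwarz inequality there are at most $|A_h|^{1/2}E(A_i,A_j)^{1/2}$ such pairs.
\qed\end{proof}

\begin{lemma}\label{lem:doubling}
Fix $\sigma$. As $|W|\to\infty$, uniformly over finite sets $W\subset\Z$ with $|W+W|\le\sigma|W|$ and over $A_1,\ldots,A_r\subset W$,
$$
\Lambda(A_1,\ldots,A_r)\le F(|A_1|,\ldots,|A_r|)+o(|W|^d).
$$
\end{lemma}

\begin{proof}
Let $\chi:W\to\{0,\ldots,M\}$ be given by Theorem \ref{thm:freiman} with $s=d+1$. Call $x\in\Z^d$ a solution if $\psi_i(x)\in A_i$ for all $i$. We may assume that there is a solution $x^0$. Put
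$$
A_i':=\chi(A_i)-\chi(\psi_i(x^0))\subset[-M,M].
$$
Fix a basis $B$, and write $\psi_j=\sum_{i\in B}a_{ji}\psi_i$ with $a_{ji}\in\{0,\pm1\}$. For a solution $x$, the identity
$$
\psi_j(x)-\psi_j(x^0)=\sum_{i\in B}a_{ji}\big(\psi_i(x)-\psi_i(x^0)\big)
$$
can be rearranged as an equality of two sums of elements of $W$ with the same number of terms, at most $d+1$. So it remains true when $\chi$ is applied to every term. By (U1) there is therefore a point $x'\in\Z^d$ with
$$
\psi_i(x')=\chi(\psi_i(x))-\chi(\psi_i(x^0))\in A_i'\qquad\text{for all }i.
$$
The map $x\mapsto x'$ is injective because $\chi$ is injective. Hence $\Lambda(A_1,\ldots,A_r)\le\Lambda(A_1',\ldots,A_r')$. Since $|A_i'|=|A_i|$ and $|W|-1\le M\le C|W|$, the result follows from Lemma \ref{lem:dense}.
\qed\end{proof}

\begin{proof}[of Theorem \ref{thm:discrete}]
Suppose that (\ref{eq:discrete}) fails for some $\epsilon\in(0,1)$ and some sets $A_i=A_i(N)$, along a sequence $N\to\infty$. Then every $A_i$ has at least $\epsilon N$ elements, since $\Lambda\le|A_i|N^{d-1}$. Thus $U:=\bigcup_iA_i$ satisfies $\epsilon N\le|U|\le rN$. Apply Theorem \ref{thm:gs} to $U$ with $\eta=\epsilon^2/(4r^5)$. In this proof, implied constants may depend on the sequence but not on $N$.

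The number $m$ of pieces is bounded. Passing to a subsequence, we may assume that $m$ is constant and that $E(U_j,U_h)/N^3$ converges for all $1\le j,h\le m$. Join $j$ and $h$ by an edge when this limit is positive. For each connected component $\alpha$ of the resulting graph, let $W_\alpha$ be the union of the corresponding sets $U_j$. By subadditivity,
\begin{equation}\label{eq:cross}
E(W_\alpha,W_{\alpha'})=o(N^3)\qquad\text{for }\alpha\ne\alpha'.
\end{equation}

We check that each $W_\alpha$ has bounded doubling. If $j$ and $h$ are joined, then for some $z$ the set $Z=U_j\cap(U_h+z)$ has at least $E(U_j,U_h)/(|U_j||U_h|)$ elements, which is at least a constant times $N$. By Ruzsa's inequality,
$$
|U_j-U_h|\le\frac{|U_j-U_j|\,|U_h-U_h|}{|Z|}=O(N).
$$
Each $U_j$ with $j\ge1$ has at least $\epsilon N/C$ elements. So, applying Ruzsa's inequality along a path, we get $|U_j-U_h|=O(N)$ for all $j,h$ in the same component. Hence $|W_\alpha-W_\alpha|=O(|W_\alpha|)$, and therefore $|W_\alpha+W_\alpha|=O(|W_\alpha|)$.

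We now sort the points $x$ counted by $\Lambda(A_1,\ldots,A_r)$. By (U3), Lemma \ref{lem:energy} applies to every pair of distinct indices. The number of points for which some $\psi_i(x)$ lies in $U_0$ is thus at most
$$
rN^{d-3/2}E(U_0,U)^{1/2}\le r^{5/2}\eta^{1/2}N^d=\frac\epsilon2N^d .
$$
By (\ref{eq:cross}) and the same Lemma, there are $o(N^d)$ points for which two forms take values in different sets $W_\alpha$. For every remaining point, all the forms take values in one $W_\alpha$. Lemma \ref{lem:doubling} then gives
$$
\Lambda(A_1,\ldots,A_r)\le\sum_\alpha F(|A_1\cap W_\alpha|,\ldots,|A_r\cap W_\alpha|)+\frac\epsilon2N^d+o(N^d).
$$
Finally, apply (\ref{eq:multi}) with $n_i=|A_i|$. Since the $W_\alpha$ are disjoint, the sum is at most
$$
F(n)\sum_Bc_B\sum_\alpha\prod_{i\in B}\frac{|A_i\cap W_\alpha|}{n_i}\le F(n).
$$
So (\ref{eq:discrete}) holds for large $N$ in the subsequence, which is a contradiction.
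\qed\end{proof}

\begin{remark}
The step that uses Lemma \ref{lem:multi} cannot be bypassed by a better reduction. Given $\phi_i:\Z/q\Z\to[0,\infty)$, take $A_i=\{x\in\Z:|x|\le qN\phi_i(x)/2\}$ and let $N\to\infty$. Theorem \ref{thm:discrete} then becomes the inequality between volumes
$$
\sum_{g\in(\Z/q\Z)^d}F\big(\phi_1(\psi_1(g)),\ldots,\phi_r(\psi_r(g))\big)\le F\Big(\sum_b\phi_1(b),\ldots,\sum_b\phi_r(b)\Big).
$$
Equality holds when all the $\phi_i$ are constant, and also when they are all supported at $0$.
\end{remark}

\begin{remark}
Unimodularity cannot be dropped. For the forms $x$, $2y-x$, $y$ on $\R^2$ we have $F(N,N,N)\le N^2/2$. Let $I$ consist of $N$ integers closest to $0$. Then the sets $\{2a:a\in I\}$, $\{2a:a\in I\}$ and $I$ give $(3/4+o(1))N^2$ solutions.
\end{remark}

\section{Maximum of the Moments}\label{sec:max}

We return to the matrices (\ref{eq:V}) and prove our main result. Throughout this Section, $L=L(N)$ satisfies $L/N\to\beta\in(0,\infty)$.

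\begin{theorem}\label{thm:max}
For every $r\ge1$ and every $\rho\in\mathcal P(r)$,
$$
\lim_{N\to\infty}\,\max_{A\subset\Z,\,|A|=N}K_\rho(A)=\kappa_\rho
\quad\text{and}\quad
\lim_{N\to\infty}\,\max_{A\subset\Z,\,|A|=N}m_r(A,L)=m_r^{(\beta)} .
$$
\end{theorem}

\begin{proof}
By (\ref{eq:dictionary}), Theorem \ref{thm:discrete} and the homogeneity of $F$, we have $K_\rho(A)\le\kappa_\rho+o(1)$ uniformly in $A$. The weight of $\rho$ in (\ref{eq:moments}) is non--negative and tends to $\beta^{|\rho|-1}$. Hence $m_r(A,L)\le m_r^{(\beta)}+o(1)$ uniformly in $A$. Both bounds are attained in the limit by $A=\{1,\ldots,N\}$.
\qed\end{proof}

\begin{example}
The partition $\{\{1,6\},\{2,9\},\{3,7\},\{4,10\},\{5,8\}\}$ has for $\Gamma_\rho$ an orientation of the complete graph on five vertices. Its coefficient counts the solutions of four independent equations in ten variables, each equation of the form $a+b=c+d$. Theorem \ref{thm:max} says that no set of $N$ integers has more solutions than an interval, up to $o(N^6)$.
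\end{example}

\begin{corollary}
Let $|A_N|=N$ and let $\mu$ be a weak subsequential limit of the averaged eigenvalue distributions of ${\bf V}_{A_N}^*{\bf V}_{A_N}$. Then $\int g\,d\mu\le\int g\,d\mu_\beta$ for every power series $g$ with non--negative coefficients.
\end{corollary}

\begin{proof}
Each moment is bounded uniformly in $N$, so all the moments converge to those of $\mu$ along the subsequence. Apply Theorem \ref{thm:max} to each term of $g$ and use monotone convergence.
\qed\end{proof}

\begin{remark}
The same upper bounds hold for exponents $A\subset\Z^m$ and uniform phases in $[0,1]^m$, which includes the $m$--fold Vandermonde matrices of \cite{NCV,TW2}. Formula (\ref{eq:moments}) is unchanged, and a homomorphism $\Z^m\to\Z$ that is injective on $A$ maps solutions injectively to solutions.
\end{remark}

\subsection{The Maximizers}

For a set $A$ of $N$ integers, let $\Delta(A)$ be the minimum of $|A\triangle I|/N$ over all arithmetic progressions $I$ with $N$ terms. The following Lemma is a consequence of the results of Pollard and of Shao and Xu.

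\begin{lemma}\label{lem:stab}
There is an absolute constant $c>0$ such that, uniformly over sets $A$ of $N$ integers,
$$
E(A)/N^3\le2/3-c\,\Delta(A)^5+o(1)\qquad\text{as }N\to\infty.
$$
\end{lemma}

\begin{proof}
With the notation of Theorem \ref{thm:pollard}, put $D(t):=S(t)-t(2N-t)\ge0$. Every integer $0\le y\le N$ satisfies $y^2=y+2\sum_{t=1}^N(y-\min(y,t))$. Summing this with $y=1_A*1_A(x)$ over all $x$, we find that
$$
E(A)=N^2+2\sum_{t=1}^N\big((N-t)^2-D(t)\big)=\frac{2N^3+N}{3}-2\sum_{t=1}^ND(t).
$$
Let $\eta:=1/N+N^{-3}\sum_tD(t)$. It is enough to show that $\Delta(A)=O(\eta^{1/5})$ for large $N$. Since $\Delta(A)\le2$, we may assume that $\eta$ is below a small absolute constant.

Put $\tau:=\eta^{2/5}$. For large $N$ the interval $[\tau N/2,\tau N]$ contains at least $\tau N/4$ integers. One of them, $t$, satisfies
$$
D(t)\le4\eta N^2/\tau\le8\eta^{1/5}Nt .
$$
Apply Theorem \ref{thm:pollard}(b) with $\delta=8\eta^{1/5}$, noting that $\sqrt{tN}\le\eta^{1/5}N$. We get a progression with at most $(1+18\eta^{1/5})N$ terms that contains at least $(1-2\eta^{1/5})N$ elements of $A$. Shortening or extending it to $N$ terms gives $\Delta(A)\le40\eta^{1/5}$.
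\qed\end{proof}

\begin{theorem}\label{thm:rigid}
Let $c$ be as in Lemma \ref{lem:stab}. For each $r\ge4$, uniformly over sets $A$ of $N$ integers,
\begin{equation}\label{eq:gap}
m_r(A,L)\le m_r^{(\beta)}-c\,\beta\binom r4\Delta(A)^5+o(1).
\end{equation}
Moreover, for sets $A_N$ of $N$ integers the following are equivalent.
\begin{enumerate}
\item[(a)] For some $r\ge4$ we have $m_r(A_N,L)\to m_r^{(\beta)}$.
\item[(b)] $\Delta(A_N)\to0$.
\item[(c)] The averaged eigenvalue distribution of ${\bf V}_{A_N}^*{\bf V}_{A_N}$ converges weakly to $\mu_\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $1\le i_1<i_2<i_3<i_4\le r$, let $\rho$ be the partition with two blocks, one of which is $\{i_1,\ldots,i_2-1\}\cup\{i_3,\ldots,i_4-1\}$. Then $H_\rho$ is defined by the single equation $a_{i_1}+a_{i_3}=a_{i_2}+a_{i_4}$. Hence $K_\rho(A)=E(A)/N^3$ and $\kappa_\rho=2/3$. These $\binom r4$ partitions are distinct, and their weights in (\ref{eq:moments}) tend to $\beta$. We apply Lemma \ref{lem:stab} to them and Theorem \ref{thm:max} to all the other partitions. This proves (\ref{eq:gap}), and so (a) implies (b).

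If (b) holds, then (\ref{eq:lip}) and the affine invariance of the coefficients give $K_\rho(A_N)\to\kappa_\rho$ for all $\rho$. So all the moments converge to those of $\mu_\beta$, which gives (c). Finally, (c) implies (a) because the moment of order $r+1$ is bounded.
\qed\end{proof}

\section{Lower Bounds and Examples}\label{sec:examples}

In this Section we show that the range $[0,\kappa_\rho]$ cannot be narrowed for any crossing partition, even in the setting of \cite{TW2}, where $A_N=\{k_1,\ldots,k_N\}$ for one increasing sequence of positive integers. Let $d+\nu(\rho)$ be the number of distinct forms among the $r$ coordinate functions on $H_\rho$. Since these forms span the dual space, $\nu(\rho)\ge0$.

\begin{lemma}\label{lem:crossing}
If $\rho$ is crossing, then $\nu(\rho)\ge1$, and $K_\rho(A)\le(E(A)/N^3)^{1/2}$ for every set $A$ of $N$ integers.
\end{lemma}

\begin{proof}
Suppose that $\nu(\rho)=0$. Then $H_\rho$ is the space of all vectors that are constant on each class of equal forms, so it is closed under coordinatewise products. For $i<j$, the indicator vector of $\{i+1,\ldots,j\}$ lies in $H_\rho$ if and only if $i$ and $j$ are in the same block. Choose $i<j<i'<j'$ with $i,i'$ in one block and $j,j'$ in another. The indicator vectors of $\{i+1,\ldots,i'\}$ and $\{j+1,\ldots,j'\}$ lie in $H_\rho$, but their product does not. Hence $\nu(\rho)\ge1$.

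Proportional coordinate functions are equal, because $(1,\ldots,1)\in H_\rho$. Deleting repetitions therefore leaves a simple system with more than $d$ forms. This system has a circuit, and Lemma \ref{lem:energy} gives the bound.
\qed\end{proof}

\begin{theorem}\label{thm:examples}
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1]$ there is an increasing sequence $\{k_p\}$ such that $K_\rho(A_N)\to\delta^{\nu(\rho)}\kappa_\rho$ for all partitions $\rho$. For a given crossing partition, every number in $[0,\kappa_\rho]$ is the limit of $K_\rho(A_N)$ for some increasing sequence.
\item[(b)] There is an increasing sequence $\{k_p\}$ such that, for every crossing partition $\rho$, the set of limit points of $K_\rho(A_N)$ is exactly $[0,\kappa_\rho]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $X$ contain each positive integer independently with probability $\delta$, and put $X_M:=X\cap[1,M]$. There are $(\kappa_\rho+o(1))M^d$ points in $H_\rho\cap\{1,\ldots,M\}^r$. All but $O(M^{d-1})$ of them have exactly $d+\nu(\rho)$ distinct coordinates. Therefore
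$$
\E\,|H_\rho\cap X_M^r|=\big(\delta^{d+\nu(\rho)}\kappa_\rho+o(1)\big)M^d .
$$
By (\ref{eq:lip}), adding or removing one integer changes $|H_\rho\cap X_M^r|$ by at most $rM^{d-1}$. By the bounded differences inequality, a deviation of $\epsilon M^d$ from the mean has probability at most $2\exp(-2\epsilon^2M/r^2)$. By the Borel--Cantelli lemma, almost surely the count is asymptotic to its mean for every $\rho$, and $|X_M|\sim\delta M$. Let $\{k_p\}$ list the elements of such a set $X$ and take $M=k_N$. This gives the stated limits.

If $\rho$ is crossing, then $\nu(\rho)\ge1$, so these limits cover $(0,\kappa_\rho]$. The value $0$ is given by $k_p=2^p$, as in \cite{TW2}. It also follows from Lemma \ref{lem:crossing}, since in this case $E(A_N)\le2N^2$.

(b) We build the sequence from successive groups, the $j$--th of which has $j!$ terms and lies to the right of the earlier ones. For odd $j$ the group consists of consecutive integers. For even $j$ it is a translate of $\{2^p:1\le p\le j!\}$. If $k_N$ is the last term of the $j$--th group, then that group contains all but $o(N)$ elements of $A_N$. By (\ref{eq:lip}) and Lemma \ref{lem:crossing}, $K_\rho(A_N)$ tends to $\kappa_\rho$ along odd $j$ and to $0$ along even $j$. Also by (\ref{eq:lip}), $K_\rho(A_{N+1})-K_\rho(A_N)=O(1/N)$. So every intermediate value is a limit point, and Theorem \ref{thm:max} excludes all other values.
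\qed\end{proof}

\begin{example}
There are $15$ partitions of $\{1,2,3,4\}$. The $14$ non--crossing ones have coefficient $1$, and the crossing one has coefficient $E(A)/N^3$. For the sequence in Theorem \ref{thm:examples}(b) and $L=N$, the fourth moment therefore has every point of $[14,44/3]$ as a limit point. Since the fifth moment is bounded, the averaged eigenvalue distribution does not converge.
\end{example}

We leave three questions open. Our inequality is asymptotic, and we do not know whether $K_\rho(A)\le K_\rho(\{1,\ldots,N\})$ holds exactly for every $\rho$ and $N$. Theorem \ref{thm:rigid} identifies the maximizers of each moment of order at least four, but we have not proved that maximizing the coefficient of one arbitrary crossing partition already forces $\Delta(A_N)\to0$. Finally, we do not know whether consecutive exponents remain extremal when the phases have a non--uniform density.

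\end{document}
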